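# Tight Exponents for Compiling the PI-Explanations of Latent-Tree Classifiers with Binary Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Shih, Choi and Darwiche explain a decision of a Bayesian network classifier in two steps. They compile the classifier into an ordered decision diagram, and then convert it into a diagram of the decision's prime-implicant (PI) explanations. They give a size bound for the first diagram only. We determine the worst-case exponent of the second for latent-tree classifiers with $n$ binary features. If all latent variables are binary, then size $O(2^{3n/4})$ suffices, and the exponent $3/4$ is optimal even for free (unordered) diagrams. A single ternary latent variable raises the exponent to $1$, even among classifiers that have polynomial-size diagrams under every variable order. For each $\varepsilon>0$, the explanations of one decision of such a classifier can require DNNF circuits of size $2^{(1-\varepsilon)n}$. We also give an explicit monotone classifier of this kind whose shortest explanations have a polynomial-size diagram, while those that are one feature longer require free diagrams of size $2^{n-o(n)}$.

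## 1 Introduction

A decision made by a classifier may have exponentially many explanations. Symbolic methods address this by storing all of them in a tractable representation, which can then be queried. Shih, Choi and Darwiche [2018], henceforth SCD, proposed such a method for Bayesian network classifiers. They compile a latent-tree classifier into an ordered decision diagram, with a size bound of $O(2^{3n/4})$ when the variables are binary. From this diagram they compute a second one, which encodes the explanations of a given decision.

For *minimum-cardinality* (MC) explanations, SCD show that the second step is efficient. For *prime-implicant* (PI) explanations, they give an algorithm and report small outputs, but offer no guarantee. Two guarantees would be natural. One is that the explanations are compact whenever the compiled classifier is. The other is that they remain exponentially smaller than a truth table. We show that both fail for latent-tree classifiers, and we find the number of latent values at which the second one fails.

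The first class of classifiers we study has a single latent variable with three values. Here the compiled classifier can have polynomial size under every variable order, while the explanations of one decision need almost as much space as a truth table. This holds even for circuits in decomposable negation normal form (DNNF), which include ordered, free and sentential decision diagrams. For free diagrams it also holds for a monotone classifier.

The second class has only binary latent variables, arranged in an arbitrary tree. Here the bound $O(2^{3n/4})$ extends from the classifier to its explanations, and no variable order, fixed or adaptive, improves the exponent.

The table summarizes our results. Features are binary throughout.

| latent variables | further properties | size of the PI-explanations of one decision |
|---|---|---|
| one, ternary | OBDD size $O_\varepsilon(n^{11})$ under every order | DNNF size can be $\ge 2^{(1-\varepsilon)n}$ (Theorem 1) |
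| one, ternary | monotone, OBDD size $O(n^5)$ under every order | FBDD size can be $\ge 2^{n-o(n)}$ (Theorem 2) |
| all binary | none | OBDD size is always $O(2^{3n/4})$ (Theorem 3) |
| four, binary | monotone | FBDD size can be $\ge 2^{3n/4-o(n)}$ (Theorem 4) |

Section 2 gives the definitions. Section 3 treats a ternary latent variable, Section 4 adds monotonicity, and Section 5 treats binary latent variables. We compare with earlier work in Section 6 and conclude in Section 7. Proofs appear in the appendix.

## 2 Compiling Explanations

### 2.1 Latent-Tree Classifiers

A *latent-tree classifier* is a Bayesian network on a rooted tree, together with a threshold $T$. The root is a class variable with values $c,\bar c$, the leaves are $n$ binary features, and the other nodes are *latent*. We identify an instance with the set of features that it sets to $1$, and we assume that every instance has positive probability. The *decision function* $f$ has $f(x)=1$ iff $\Pr(c\mid x)\ge T$, in which case $x$ is *positive*. It is *monotone* if supersets of positive instances are positive.

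### 2.2 Tractable Representations

A *free binary decision diagram* (FBDD) is a decision graph in which no path tests a variable twice. It is *ordered* (an OBDD) if all paths respect one variable order. Fixing the first $i$ variables of an order yields a *subfunction* at level $i$. A function has an OBDD with one node per level and subfunction. Its *width* under the order is the largest number of subfunctions at a level.

A *DNNF* is a circuit of and-gates and or-gates over literals, in which the inputs of each and-gate mention disjoint sets of variables [Darwiche, 2001]. Its size is its number of wires. It is *deterministic* if the inputs of each or-gate are mutually exclusive. Every FBDD converts to a deterministic DNNF of linear size. Every function has an OBDD of size $O(2^n)$, so the largest possible exponent in all these languages is $1$.

### 2.3 PI-Explanations

**Definition 1.** A set of features is *sufficient* for the decision $f(x)$ if all instances that agree with $x$ on this set receive the decision $f(x)$. We write $\mathrm{PI}(f,x)$ for the family of inclusion-minimal sufficient sets, called *PI-explanations*. The *length* of an explanation is its cardinality.

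We regard a family of feature sets as a Boolean function of $n$ membership variables. Algorithms 4 and 5 of SCD return diagrams with three edges per node, labeled $0$, $1$ and $*$. Deleting the edges that contradict $x$ leaves an OBDD for $\mathrm{PI}(f,x)$. Our lower bounds therefore apply to both algorithms, and to any other algorithm with the same output.

If $f$ is monotone and $x$ is positive, then $\mathrm{PI}(f,x)$ consists of the minimal positive instances contained in $x$. The shortest of these are the MC-explanations [SCD, Theorem 4].

## 3 One Ternary Latent Variable

**Definition 2.** A *ternary star* is a latent-tree classifier in which the class has one child, this child is a latent variable with three values, and its children are the features.

A ternary star differs from a naive Bayes classifier by one extra node. This node lets it check two linear inequalities at once.

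**Lemma 1.** *Let $L_1,L_2$ be affine functions of the features with integer coefficients. Some ternary star classifies $y$ positively iff $L_1(y)\ge0$ and $L_2(y)\ge0$.*

In particular, a ternary star can check a linear equation. If the coefficients are small, an OBDD can check the equation under any order by keeping a running sum. Sufficiency of a set, however, depends on all the subset sums of the features outside it. This is the source of our first result.

**Theorem 1.** *For every $\varepsilon>0$ and all sufficiently large $n$, there are a ternary star with $n$ binary features and an instance $x$ such that:*

1. *The decision function $f$ has an OBDD of size $O_\varepsilon(n^{11})$ under every variable order.*
2. *Every DNNF for $\mathrm{PI}(f,x)$ has size at least $2^{(1-\varepsilon)n}$. The same holds for every family of sufficient sets that contains $\mathrm{PI}(f,x)$.*

The degree of the polynomial does not depend on $\varepsilon$. The last sentence of the theorem shows that admitting non-minimal explanations does not help.

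## 4 Monotone Classifiers

For a monotone classifier, the shortest PI-explanations are MC-explanations, and so are easy to compile from an OBDD. We now show that this does not extend to the next length.

Consider first a toy classifier on features $1,\dots,5$. It accepts every set of three or more features, and the pairs whose sum is $6$. For the all-ones instance, the MC-explanations are $\{1,5\}$ and $\{2,4\}$. A triple with sum $8$ can shed a feature only if it contains $8-6=2$. Hence $\{1,3,4\}$ is a PI-explanation and $\{1,2,5\}$ is not. The sum of a triple thus points to a feature, and minimality depends on that feature's value. A diagram that learns the pointer late must remember the features it has already read.

For the general construction, index the features by $n+1,\dots,2n$, and put
$$\sigma(y)=\sum_{i\in y}i^2,\qquad m=\lfloor n/2\rfloor,\qquad \theta=\Big\lfloor \tfrac12\sum_{i=n+1}^{2n} i^2\Big\rfloor .$$
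Define
$$f(y)=1\quad\text{iff}\quad |y|>m,\ \text{ or }\ |y|=m\text{ and }|\sigma(y)-\theta|\le n. \tag{1}$$

**Theorem 2.** *Let $f$ be given by (1), let $x$ be the all-ones instance, and let $n$ be sufficiently large.*

1. *The function $f$ is monotone and is the decision function of a ternary star. Every member of $\mathrm{PI}(f,x)$ has length $m$ or $m+1$, and those of length $m$ are the MC-explanations.*
2. *Both $f$ and the family of MC-explanations have OBDDs of size $O(n^5)$ under every order.*
3. *Every FBDD for $\mathrm{PI}(f,x)$, or for its members of length $m+1$, has size at least $2^{n-O(n^{0.99})}$.*

Theorems 1 and 2 cannot be merged into one example, because of the following observation.

**Proposition 1.** *If a monotone function $f$ has width $w$ under some order and width $w'$ under the reverse order, then every family $\mathrm{PI}(f,x)$ has a deterministic DNNF of size $O(nww')$.*

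A richer output language therefore removes the blow-up of Theorem 2. No sublanguage of DNNF removes that of Theorem 1.

## 5 Binary Latent Variables

We next show that the third latent value is necessary for exponent $1$. We use the feature order of Algorithm 2 in SCD, which we call the *smallest-first order*. Sort the children of the root by increasing number of leaves. Read the features under each child except the last, one child after another. Then continue recursively at the last child.

**Theorem 3.** *Let $f$ be the decision function of a latent-tree classifier with $n$ features in which all variables are binary. For every instance $x$, the family $\mathrm{PI}(f,x)$ has an OBDD of size $O(2^{3n/4})$ under the smallest-first order.*

Intuitively, the features outside the current part of the tree matter through two numbers. One is the threshold that they impose on the remaining evidence. The other is the least such threshold after one of them is dropped. Our last result shows that the resulting exponent is unavoidable.

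**Theorem 4.** *For all sufficiently large $n$, there is a monotone latent-tree classifier with $n$ binary features and four binary latent variables such that every FBDD for the PI-explanations of the all-ones instance has size at least $2^{3n/4-O(n/\log n)}$.*

Unlike Theorems 1 and 2, this theorem does not assert that the classifier itself has a small OBDD.

Without latent variables, there is a simple guarantee in terms of the compiled classifier. It covers the votes classifier studied by SCD.

**Proposition 2.** *If a naive Bayes classifier with binary features has width $w$ under some order, then every family $\mathrm{PI}(f,x)$ has width $O(w^2)$ under that order.*

## 6 Related Work

The closest earlier lower bounds are due to Nakamura, Nishino and Denzumi [2024]. They show that operations such as taking minimal sets or minimal hitting sets can blow up a decision diagram, whatever order is used for the output. PI-explanations are minimal hitting sets, so their work already implies a superpolynomial blow-up for unrestricted OBDDs. Their constructions rest on the hidden weighted bit and permutation functions, through OBDD bounds of roughly $2^{n/5}$ and $2^{\sqrt n}$ on $n$ variables. Theorem 1 reaches the optimal exponent, applies to all DNNFs, and uses a classifier with one latent variable that is easy under every order. Hayase and Imai [1998] prove a separation in the opposite direction: a monotone function with few prime implicants can require large OBDDs.

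Other work concerns listing explanations. This can be done with polynomial delay for naive Bayes classifiers [Marques-Silva et al., 2020]. For OBDDs it is at least as hard as listing minimal hypergraph transversals [de Colnet and Marquis, 2022]. Darwiche and Hirth [2020] represent all sufficient sets by a *reason circuit*, whose size is linear in that of the OBDD. This circuit need not be decomposable, and Theorem 1 shows that making it so can cost $2^{(1-\varepsilon)n}$.

Our proofs adapt several known ideas. Lemma 2 is the thin-set argument for monotone circuits [Gashkov and Sergeev, 2012], stated for DNNFs. Expanders and rectangles were used for DNNF lower bounds by Bova et al. [2014; 2016]. The pointer in Theorem 2 follows the weighted-sum function of Savický and Žák [2000]. Their function uses modular arithmetic, which we replace by approximate sums of squares. Theorem 3 counts subfunctions from both ends of the order, as do Chan and Darwiche [2003] and SCD. Lemma 4 combines the exposure of random subset sums [Lueker, 1998] with a growth argument in the style of Erdős and Heilbronn [1964].

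## 7 Conclusion

We determined the worst-case exponent of decision diagrams for the PI-explanations of latent-tree classifiers with binary features. It is $3/4$ when the latent variables are binary, and $1$ once a ternary latent variable is allowed. In the latter case the exponent remains $1$ for classifiers that compile into polynomial-size OBDDs. Among these classifiers, it is not lowered by requiring monotonicity or by allowing DNNF output, although the two together give polynomial size when the classifier is easy under an order and its reverse.

## A Proofs

Logarithms are to base $2$. In the lower bounds, $n$ is sufficiently large.

An FBDD is *uniform* if every path to a sink tests all variables, and all paths to a given node test the same set of variables. Inserting redundant tests makes any FBDD uniform at the cost of a factor $O(n)$ [Wegener, 2000]. On a uniformly random input, each test along the path has a fair outcome, independent of the earlier ones.

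### Proof of Lemma 1

Let the latent variable $H$ have values $0,1,2$. Given $H=0$, make the features uniform. Given $H=h\in\{1,2\}$, give feature $i$ the odds $4^{-a_{h,i}}$, where $a_{h,i}$ is its coefficient in $L_h$. Then
$$\Pr(y\mid H=h)/\Pr(y\mid H=0)=\gamma_h4^{-L_h(y)}$$
for a constant $\gamma_h>0$. Let class $c$ force $H=0$, and let class $\bar c$ choose $h\in\{1,2\}$ with probability proportional to $1/\gamma_h$. Use a uniform class prior.

Now $\Pr(c\mid y)$ is a strictly decreasing function of $4^{-L_1(y)}+4^{-L_2(y)}$. This quantity is at most $2$ if both inequalities hold, and exceeds $4$ otherwise. Choose the threshold corresponding to the value $3$. No instance lies on the threshold, so a small perturbation makes all parameters positive if desired. ∎

### Proof of Theorem 1

Call a set $\mathcal Z$ of assignments *$K$-free* if it contains no product $P\times Q$ with $|P|,|Q|\ge K$, where $P$ and $Q$ are sets of assignments to complementary sets of variables.

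**Lemma 2.** *If $\mathcal Z\subseteq\{0,1\}^n$ is $K$-free and $K\ge2$, then every DNNF for $\mathcal Z$ has size $\Omega(|\mathcal Z|/(nK^3))$.*

*Proof.* Assume $|\mathcal Z|\ge K$. At the cost of a factor $O(n)$, we may assume that and-gates have two inputs, that the inputs of each or-gate mention the same variables, and that the output mentions all variables. For a gate $g$, let $P_g$ be its set of models over the variables it mentions. Let $Q_g$ be the set of assignments $u$ to the other variables with $P_g\times\{u\}\subseteq\mathcal Z$. Call $g$ *large* if $|P_g|\ge K$. A large gate has $|Q_g|<K$. The output is large and the leaves are not.

Given $z\in\mathcal Z$, start at the output and move to a large input satisfied by $z$ for as long as possible. Let $g$ be the last gate. By decomposability, replacing the part of $z$ on the variables of $g$ by any member of $P_g$ keeps every gate on this path true. Hence the rest of $z$ lies in $Q_g$.

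If $g$ is an and-gate, neither input is large, so at most $K^3$ assignments stop at $g$. If $g$ is an or-gate, then $z$ satisfies an input that is not large, so at most $K^2$ assignments stop at $g$ per input wire. The circuit thus has at least $|\mathcal Z|/K^3$ wires. ∎

We prove the theorem with $6\varepsilon$ in place of $\varepsilon$, for $\varepsilon<1/6$.

**A large set without large products.** There is a constant $D\ge2$ such that, for all large $N$, some $D$-regular graph on $[N]$ has an edge between any two disjoint sets of at least $\varepsilon N$ vertices. This follows from the expander mixing lemma applied to random regular graphs of even degree [Hoory et al., 2006]. Fix such a graph and a proper coloring $\chi:[N]\to\{0,\dots,D\}$. We write each edge as $ij$ with $\chi(i)<\chi(j)$.

Let $\ell=2r\ge 2D/\varepsilon$ be a sufficiently large constant. Let $\Sigma$ be the family of $r$-subsets of $[\ell]$, and put $\kappa=16D\ell$. We claim that there is a relation $\Phi\subseteq\Sigma^2$ such that:

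- (i) every row and every column of $\Phi$ has at most $|\Sigma|/(2D)$ entries;
- (ii) $\Sigma^2\setminus\Phi$, as a set of assignments to $2\ell$ variables, is $\kappa$-free.

To see this, put each pair in $\Phi$ independently with probability $1/(4D)$. By Chernoff's bound, (i) fails with probability at most $2|\Sigma|e^{-|\Sigma|/(12D)}$. For (ii), there are $2^{2\ell}$ partitions of the variables and at most $2^{2\ell\kappa}$ products with sides of size $\kappa$ per partition. Each lies in $\Sigma^2\setminus\Phi$ with probability at most $e^{-\kappa^2/(4D)}=e^{-4\ell\kappa}$. Both failure probabilities tend to $0$ as $\ell$ grows.

Define
$$\mathcal Z=\{(u_1,\dots,u_N)\in\Sigma^N:\ (u_i,u_j)\notin\Phi\text{ for every edge }ij\}.$$
We view its members as subsets of $[N]\times[\ell]$, and call $\{i\}\times[\ell]$ *block* $i$. Choosing the $u_i$ one at a time and using (i) gives $|\mathcal Z|\ge(|\Sigma|/2)^N$.

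Let $P\times Q\subseteq\mathcal Z$ be a nonempty product. Let $U$ be the set of blocks on which $P$ has at least $\kappa$ distinct projections, and define $W$ likewise for $Q$. The projection of $P\times Q$ to the two blocks of an edge is a product inside $\Sigma^2\setminus\Phi$. By (ii), no edge meets both $U$ and $W$. These sets are therefore disjoint and have no edge between them. One of them, say $U$, has fewer than $\varepsilon N$ elements, and then $|P|<K:=2^{\varepsilon\ell N}\kappa^N$.

Thus $\mathcal Z$ is $K$-free. Since $|\Sigma|\ge2^\ell/(\ell+1)$, for large $\ell$ we have
$$\frac{|\mathcal Z|}{K^3}\ \ge\ \frac{2^{(1-3\varepsilon)\ell N}}{(2(\ell+1)\kappa^3)^N}\ \ge\ 2^{(1-4\varepsilon)\ell N}. \tag{2}$$

**The classifier.** The elements of $[N]\times[\ell]$ are the *data features*. Call a set of data features *bad* if it is either

- a set of $r+1$ features in one block, or
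- a set $(\{i\}\times u)\cup(\{j\}\times v)$, where $ij$ is an edge and $(u,v)\in\Phi$.

A set with no bad subset has at most $r$ features per block. The largest such sets are exactly the members of $\mathcal Z$.

The *place* of a set $Y$ of data features is the multiset $\{i:(i,p)\in Y\}$. Its *pattern* is the multiset $\{(\chi(i),p):(i,p)\in Y\}$. If $Y$ has the place of one bad set and the pattern of a possibly different one, then $Y$ is bad. This is immediate for a place of the first kind. For a place of the second kind, $Y=(\{i\}\times u)\cup(\{j\}\times v)$ for an edge $ij$. Its pattern has two colors and determines the ordered pair $(u,v)$, which must then lie in $\Phi$.

Give data feature $(i,p)$ the vector
$$\big(1,\ i,\ i^2,\ i^3,\ i^4,\ (\ell+1)^{\ell\chi(i)+p},\ 0,\ 0\big)\in\mathbb Z^8 .$$
For a set of data features, the first five coordinates of the sum depend only on its place, and the sixth depends only on its pattern. We add two kinds of *selector features*.

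- Each place of a bad set gets one selector. Its vector has the negated five sums of that place, followed by $0,1,0$.
- Each pattern of a bad set gets one selector. Its vector has five zeros, then the negated sixth sum of that pattern, then $0,1$.

There are at most $DN+O_\varepsilon(1)$ selectors. Take $N=\lfloor n/((1+\varepsilon)\ell)\rfloor$, so that there are at most $n$ features, and pad to $n$ with irrelevant features.

Let $f(y)=1$ iff the vectors of the features in $y$ sum to $(0,0,0,0,0,0,1,1)$. Combining the coordinates in a sufficiently large base turns this into one integer equation $L(y)=0$. Lemma 1, applied to $L$ and $-L$, gives a ternary star.

We claim that, ignoring the padding, the positive instances are exactly the bad sets together with their two selectors. Such sets are clearly positive. Conversely, a positive instance has exactly one selector of each kind. Let $Y$ be its data part, and let the selected place be supported on $\{i,j\}$, possibly with $i=j$. This place and the place of $Y$ have equal power sums of degrees $0$ to $4$. Hence
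$$\sum_{(k,p)\in Y}(k-i)^2(k-j)^2=0,$$
so $Y$ lies in blocks $i$ and $j$. The power sums of degrees $0$ and $1$ fix the multiplicities, so $Y$ has the selected place. In particular $|Y|\le\ell$. The sixth coordinate then has no carries in base $\ell+1$, and so $Y$ has the selected pattern. Therefore $Y$ is bad.

**Part 1.** A partial assignment that sets more than $\ell+2$ relevant features to $1$ yields the zero subfunction. Any other subfunction is determined by a sum of at most $\ell+2$ vectors. There are $O_\varepsilon(N^{1+2+3+4})$ such sums. The width is thus $O_\varepsilon(n^{10})$ under every order.

**Part 2.** Let $x=\emptyset$, which is negative. A set is sufficient iff its complement contains no positive instance. In particular, a set consisting only of data features is sufficient iff the remaining data features contain no bad set. The smallest such sufficient sets are the complements of the members of $\mathcal Z$ within $[N]\times[\ell]$. They are inclusion-minimal, so they belong to $\mathrm{PI}(f,x)$.

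Take a DNNF for any family of sufficient sets that contains $\mathrm{PI}(f,x)$. Set all non-data variables to $0$, retain only the models of minimum cardinality, and negate all literals. Conditioning and cardinality minimization preserve DNNFs and increase their size by at most a factor polynomial in $n$ [Darwiche, 2001]. The result represents $\mathcal Z$. By Lemma 2, (2) and $\ell N\ge(1-\varepsilon)n$, the original DNNF has size at least $2^{(1-6\varepsilon)n}$. ∎

### Proof of Theorem 2

Put $s=\lceil n^{0.99}\rceil$. We first show that any $s$ features suffice to aim the pointer.

**Lemma 3.** *Let $B\subseteq\{n+1,\dots,2n\}$ have $s$ elements. Let $k$ be an integer with $|k-s/2|\le n^{0.55}$, and let $|\tau-\sigma(B)/2|\le n^{2.55}$. Then some $z\subseteq B$ has $|z|=k$ and $|\sigma(z)-\tau|\le n$.*

*Proof.* We split $B$ into a fine part $B_1$, a coarse part $B_2$ and a remainder $B_3$.

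By averaging, some interval of length $n^{0.96}$ contains $\Omega(n^{0.95})$ elements of $B$. Group consecutive ones into disjoint pairs. The differences within the pairs sum to at most $n^{0.96}$, so at least half of them are $O(n^{0.01})$. Hence an even number $p=\Omega(n^{0.94})$ of pairs $(i,i+g)$ share one difference $g=O(n^{0.01})$. Let $B_1$ be their union.

Consider the subsets of $B_1$ that take the upper element from $p/2$ pairs and the lower element from the others. Their $\sigma$-value is a constant plus $2g\sum i$, where the sum ranges over the pairs whose upper element is taken. Any two such subsets are connected by steps that exchange the roles of two pairs. Each step changes the value by at most $2gn^{0.96}\le n$. The extreme values differ by at least $2g(p/2)^2=\Omega(n^{1.88})$, and by complementation they are symmetric about $\sigma(B_1)/2$. These subsets therefore approximate, within $n$, every number in an interval of radius $\Omega(n^{1.88})$ around $\sigma(B_1)/2$.

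Since $|B_1|=o(s)$, some interval of length $n^{0.8}$ contains a set $B_2\subseteq B\setminus B_1$ of even size $\Omega(n^{0.79})$. Consider its subsets of size $|B_2|/2$. Exchanging one element changes their value by at most $4n^{1.8}$. The extreme values differ by at least $2n(|B_2|/2)^2=\Omega(n^{2.58})$. These subsets thus approximate, within $4n^{1.8}$, every number in an interval of radius $\Omega(n^{2.58})$ around $\sigma(B_2)/2$.

By Chebyshev's inequality, some subset of $B_3$ has size $|B_3|/2+O(\sqrt n)$ and value $\sigma(B_3)/2+O(n^{2.5})$. Add or remove $O(n^{0.55})$ elements to make its size exactly $k-|B_1|/2-|B_2|/2$. Its value is then $\sigma(B_3)/2+O(n^{2.55})$. The choice in $B_2$ reduces the total error to $O(n^{1.8})$, and the choice in $B_1$ reduces it to at most $n$. ∎

Split the features into $A$ and $B$ with $|B|=s$. Call $a\subseteq A$ *typical* if
$$\big||a|-|A|/2\big|\le n^{0.54}\quad\text{and}\quad|\sigma(a)-\sigma(A)/2|\le n^{2.54}.$$

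**Parts 1 and 2.** All sets larger than $m$ are positive and all smaller sets are negative. Hence $f$ is monotone, and its minimal positive instances have size $m$ or $m+1$. Typical sets exist by Chebyshev's inequality, and Lemma 3 extends any of them to a positive instance of size $m$. The shortest explanations therefore have length $m$.

Condition (1) is equivalent to
$$|\sigma(y)-\theta|\le n+4n^3(|y|-m),$$
which is a pair of linear inequalities, so Lemma 1 applies. Both $f$ and the family of MC-explanations depend only on $(|y|,\sigma(y))$, which takes $O(n^4)$ values. This gives the OBDD bounds.

**Part 3.** The squares of distinct features differ by more than $2n$. Hence, for every feature $j$,
$$\text{if } |y|=m+1\text{ and }|\sigma(y)-\theta-j^2|\le n,\ \text{ then }\ y\in\mathrm{PI}(f,x)\iff j\notin y. \tag{3}$$

Take a uniform FBDD that agrees with $\mathrm{PI}(f,x)$ on the sets of size $m+1$. Follow a random input for $n-s$ steps. Let $A$ be the set of tested features, and let $a$ be the set of those with value $1$. Along the path, $|a|-|A|/2$ and $\sigma(a)-\sigma(A)/2$ are martingales, with final variances $O(n)$ and $O(n^5)$. Thus at least half of the $2^{n-s}$ paths of this length are typical.

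Suppose that two typical paths $a\ne a'$ reach the same node and have equal size and equal $\sigma$-value. They test the same set $A$. Pick $j\in a\setminus a'$ and apply Lemma 3 to the untested features, with $k=m+1-|a|$ and $\tau=\theta+j^2-\sigma(a)$. For the resulting set $z$, (3) says that $a'\cup z$ is a PI-explanation and $a\cup z$ is not. This is impossible, since the diagram treats them alike.

Each node therefore receives $O(n^4)$ typical paths. The original FBDD has at least $2^{n-s}/n^{O(1)}$ nodes. ∎

### Proof of Proposition 1

For a negative instance, pass to the monotone function $y\mapsto1-f(\bar y)$ and the instance $\bar x$, where the bar denotes complement. This preserves widths and explanations, so assume that $x$ is positive.

For an instance $y$, let $p_i$ be the subfunction obtained by fixing $y_1,\dots,y_i$, and let $q_i$ be the one obtained by fixing $y_{i+1},\dots,y_n$. Build a layered graph whose nodes at level $i$ are all possible pairs $(p_i,q_i)$. A triple $(p_{i-1},y_i,q_i)$ determines $p_i$ and $q_{i-1}$, and so defines an edge labeled $y_i$. There are at most $2nww'$ edges, and every instance labels exactly one path through all levels.

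The pair $(p_{i-1},q_i)$ determines $f(y\setminus\{i\})$. Delete an edge with $y_i=1$ if this value is $1$ or if $i\notin x$. Start at the node whose $q_0$ is the constant $1$. The remaining complete paths correspond bijectively to the members of $\mathrm{PI}(f,x)$. Replacing nodes by or-gates and edges by conjunctions with literals gives a deterministic DNNF. ∎

### Proof of Theorem 3

We may assume that $f$ is not constant. After slightly lowering the threshold and perturbing the parameters, we may also assume that all parameters are positive and that no instance lies on the threshold.

The likelihood ratio of the evidence below a binary node is a product of one factor per child. The factor of a latent child is a fractional-linear function of that child's own ratio, with positive coefficients. It is therefore monotone, in a direction that does not depend on the instance. Consequently, we can rename the values of each feature so that $f$ is monotone. Swapping the two classes and the values of all features reduces negative instances to positive ones.

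It suffices to bound the number of subfunctions of the family of all minimal positive instances. Restricting to subsets of $x$ adds at most the zero subfunction at each level.

Suppose that $m\ge1$ features are unread. Let $R$ be the node whose children are being processed. Let $Y$ be the set of features under the child of $R$ that contains the next feature, and under the later children. All features outside $Y$ have been read. At most $m$ features of $Y$ have been read. Indeed, either the current child is a leaf, or it has a later sibling that is at least as large and entirely unread.

Write an instance as $(o,y)$, where $y$ is its part in $Y$. Let $\rho(y)$ be the likelihood ratio of $y$ at $R$. The posterior of the class is a monotone function of $\rho(y)$, in a direction independent of $o$. After replacing $\rho$ by $1/\rho$ if necessary, there are numbers $t(o)\in[0,\infty]$ such that $f(o,y)=1$ iff $\rho(y)\ge t(o)$. Put
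$$\rho^-(y)=\max_{i\in y}\rho(y\setminus\{i\}),\qquad t^-(o)=\min_{i\in o}t(o\setminus\{i\}),$$
where an empty maximum is $-\infty$ and an empty minimum is $+\infty$. Then $(o,y)$ is a minimal positive instance iff
$$\rho^-(y)<t(o)\le\rho(y)<t^-(o).$$

Fix the part of $y$ that has been read, in one of at most $2^m$ ways. It has $2^m$ completions. The subfunction is determined by the position of $t(o)$ among the at most $2^{m+1}$ values of $\rho$ and $\rho^-$ on these completions, and by the position of $t^-(o)$ among the at most $2^m$ values of $\rho$. This level therefore has $O(2^{3m})$ subfunctions. It also has at most $2^{n-m}$. Summing the smaller bound over $m$ gives $O(2^{3n/4})$. ∎

### Proof of Theorem 4

By padding, assume that $n=4t$. Split the features into groups $G_1,\dots,G_4$ of size $t$. In this proof, put
$$q=\lceil\sqrt n\rceil,\qquad s=4\lceil75n/\log n\rceil .$$
Given weights $w_i\in[1,2]$, define $S_A(y)=\sum_{i\in A}(y_i-\frac12)w_i$. By switching the features of $A$ on one at a time, we can bring $S_A$ within $1$ of any number in $[-|A|/2,|A|/2]$. We call this *coarse adjustment*.

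**Lemma 4.** *There are weights $w_i\in[1,2]$ with the following properties.*

- *(a) For every set $A$ and every interval of length $2^{-|A|-3q}$, at most $2^q$ assignments to $A$ have $S_A$ in that interval.*
- *(b) For every set $B$ with $|B|\ge s$, and every open interval $I\subseteq[-n^{0.7},n^{0.7}]$ of length $2^{s-|B|}$, some assignment to $B$ has $S_B\in I$ and $|S_{B\cap G_g}|\le n^{0.8}$ for all $g$.*

*Proof.* Choose the weights independently and uniformly.

**Property (a).** An affine subspace of dimension $q$ contains at most $2^q$ points of the Boolean cube. A violation thus gives $q+1$ affinely independent assignments whose sums differ by at most $\delta=2^{-|A|-3q}$. For fixed assignments, the $q$ differences from the first sum are independent integer linear forms in the weights. Some $q\times q$ minor of their matrix has absolute value at least $1$. Conditioning on the weights outside this minor bounds the probability by $(2\delta)^q$. A union bound over the sets $A$ and the assignments gives $2^{2n+q-3q^2}=o(1)$.

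**Property (b).** Fix $B$ and split it into a *reserve* of $s/2$ features and a remainder $M$. Expose the weights of $M$, and suppose that (a) holds for the set $M$. We show that (b) then fails for $B$ with probability at most $2^{-2n}$. A union bound over $B$ completes the proof.

Let $\lambda$ be Lebesgue measure, and put $\delta=2^{-|M|-3q}$ and $\eta=n^{-1/25}$. By Chebyshev's inequality, at least half of the assignments $y$ to $M$ have $|S_{M\cap G_g}(y)|\le2\sqrt n$ for all $g$. Call these *balanced*. Let $E$ be the union of the intervals $[S_M(y),S_M(y)+\delta]$ over balanced $y$. By (a), $\lambda(E)\ge2^{-4q-1}$.

We now expose the reserve weights one at a time. *Accepting* a weight $w$ replaces $E$ by $E\cup(E+w)$. Rejecting it leaves $E$ unchanged. There are two stages.

*Stage 1: growing $E$.* For the current set $E$, let
$$\varphi(w)=\lambda((E+w)\setminus E)/\lambda(E),\qquad V=\{w\in[1,2]:\varphi(w)\le\eta^5\}.$$
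The function $\varphi$ is continuous, even and subadditive. While $\lambda(V)<\eta$, accept the next weight iff it lies outside $V$. Each acceptance multiplies $\lambda(E)$ by at least $1+\eta^5$, and $\lambda(E)=O(n)$ throughout. There are thus $O(q\eta^{-5})=O(n^{0.7})$ acceptances in this stage.

Suppose now that $\lambda(V)\ge\eta$. Raikov's inequality [1939] states that nonempty compact subsets $P,Q$ of a circle satisfy $\mu(P+Q)\ge\min(1,\mu(P)+\mu(Q))$, where $\mu$ is normalized measure. Let $v=\max V$. The image of $V$ in $\mathbb R/v\mathbb Z$ has normalized measure at least $\eta/2$. Its $\lceil2/\eta\rceil$-fold sumset is compact and has full measure, so it is the whole circle.

Every $w$ with $|w|\le1/\eta$ is therefore a sum of $O(1/\eta)$ elements of $V\cup(-V)$, and so has $\varphi(w)=O(\eta^4)$. By Fubini's theorem,
$$\frac1{\lambda(E)}\int_E\lambda\big([z-\tfrac1\eta,z+\tfrac1\eta]\setminus E\big)\,dz=\int_{-1/\eta}^{1/\eta}\varphi(w)\,dw=O(\eta^3).$$
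Hence some interval $J$ of length $2/\eta$, centered in $E$, has $\lambda(J\setminus E)\le\eta^2$.

*Stage 2: filling $J$.* Let $H=J\setminus E$ and $h=\lambda(H)$. Stop if $h<\delta$. Otherwise, accept the next weight $w$ iff $\lambda(H\cap(H+w))\le h^{3/2}$. The left side has expectation at most $h^2$, so rejection has probability at most $\sqrt h\le\eta$. On acceptance, also remove the leftmost two units of $J$. The new uncovered part of $J$ lies in $H\cap(H+w)$. This stage ends after $O(\log n)$ acceptances, and $J$ then still has length at least $4$.

In both stages, each weight is rejected with conditional probability at most $\eta$. There are $O(n^{0.7})\le s/4$ acceptances in total. If the reserve runs out, at least $s/4$ weights were rejected. This has probability at most $2^{s/2}\eta^{s/4}\le2^{-2n}$.

Suppose that the process finishes. Every point of $J$ is then within $2\delta$ of a balanced sum $S_M(y)$ plus a subset sum of the accepted weights. The total $W$ of the accepted weights is $O(n^{0.7})$, and so is every point of $J$ in absolute value.

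Let $\xi$ be the midpoint of $I$. At least $s/4$ reserve features were not accepted, and one group contains at least $s/16$ of them. By coarse adjustment within each group, assign these features so that their contribution $\nu$ to $S_B$ satisfies $\xi+W/2-\nu\in J$, and their contribution in each group is $O(n^{0.7})$. A suitable balanced $y$ and a suitable subset of the accepted features now bring $S_B$ within $2\delta$ of $\xi$. Since $4\delta<2^{s-|B|}$, the sum lies in $I$. All group sums are $O(n^{0.7})$. ∎

**The classifier.** Fix weights as in Lemma 4. By Chebyshev's inequality and averaging, there are offsets $\theta_g=O(\sqrt n)$ such that $F_g(y)=S_{G_g}(y)-\theta_g$ satisfies
$$F_g(y)\in[g/5,\ g/5+0.01] \tag{4}$$
with probability $\Omega(n^{-1/2})$ for uniform $y$. By independence, (4) holds for all four groups with probability $\Omega(n^{-2})$. Define the monotone function
$$f(y)=1\quad\text{iff}\quad\sum_{g=1}^4\max(F_g(y),0)\ge\Theta,$$
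where $\Theta\in[n^{0.9},n^{0.9}+1]$ is chosen so that equality never holds.

To realize $f$, give the class four binary latent children $H_g$, where $H_g$ is the parent of the features in $G_g$. Given $H_g=0$, these features are uniform. Given $H_g=1$, feature $i$ has odds $\Lambda^{w_i}$. Let class $\bar c$ force $H_g=0$. Choose $\Pr(H_g=1\mid c)$ so that the likelihood ratio of group $g$ is proportional to $1+\Lambda^{F_g(y)}$. As $\Lambda\to\infty$, we have $\log_\Lambda(1+\Lambda^{F_g})\to\max(F_g,0)$. For large $\Lambda$, a suitable threshold therefore yields $f$.

The PI-explanations of the all-ones instance are the minimal positive instances. Put $\Delta(y)=\sum_gF_g(y)-\Theta$. Suppose that all four values $F_h(y)$ are positive, and that the least one, $F_g(y)$, is at most $1$. Removing a feature $i\in y\cap G_h$ lowers the score by $\min(w_i,F_h(y))\ge F_g(y)$. Equality holds for $h=g$, and $y\cap G_g$ is nonempty because $F_g(\emptyset)<0$. In this situation,
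$$y\text{ is a PI-explanation}\iff0\le\Delta(y)<F_g(y). \tag{5}$$

**Cutting the diagram.** Take a uniform FBDD for the PI-explanations, and cut each path when $t+10s$ features remain untested. Call an instance *good* if it satisfies (4) for all $g$, and its set $A$ of features tested before the cut has $|S_{A\cap G_g}|\le n^{0.6}$ for all $g$. By Azuma's inequality, the second condition fails with probability $e^{-\Omega(n^{0.2})}$. There are thus $\Omega(2^n/n^2)$ good instances.

Fix a node on the cut, with tested set $A$ and untested set $B$. Fix also an assignment $z$ to $B$. Let $\mathcal A$ be the set of assignments $a$ to $A$ that reach this node and for which $(a,z)$ is good. We will show that
$$|\mathcal A|\le2^{4q}. \tag{6}$$
Each node on the cut then receives at most $2^{t+10s+4q}$ good instances. The original FBDD has at least $2^{3t-10s-4q}/n^{O(1)}$ nodes, which proves the theorem.

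Call a group *active* if it has at least $2s$ features in $B$. At least two groups are active, since $|B|>t+6s$. The *pivots* are the active groups together with the inactive group of least index, if there is one. At most one group is not a pivot.

For $a,a'\in\mathcal A$, put
$$d_g=S_{A\cap G_g}(a)-S_{A\cap G_g}(a'),\qquad d=\sum_g d_g .$$
By (4), $|d_g|\le0.01$. For a pivot $g$, let $\delta_g=2^{-|A\cap G_g|-s}$ if $g$ is active, and $\delta_g=2^{-t-s}$ otherwise. We claim that
$$|d|\le\delta_g\quad\text{and}\quad|d-d_g|\le\delta_g. \tag{7}$$

**Proof of (7).** We construct a common completion of $a$ and $a'$. The targets below refer to the completion of $a$. Let $\Gamma$ be the set of active groups other than $g$, which is nonempty.

1. On the inactive groups, use $z$.
2. If $g$ is active, use Lemma 4(b) on $B\cap G_g$ to obtain $F_g\in(0.1,0.11)$.
3. For each $h\in\Gamma$, choose $s$ features $C_h\subseteq B\cap G_h$. By coarse adjustment, bring $S_{A\cap G_h}+S_{C_h}-\theta_h$ within $1$ of $\Theta/|\Gamma|$.

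Let $B'$ be the set of features still unassigned. If $g$ is inactive, then $|B'|\ge t+2s$. If $g$ is active, then $|B'|\ge t+2s-|B\cap G_g|=|A\cap G_g|+2s$. In both cases $2^{s-|B'|}\le\delta_g$.

The value $F_g$ is now fixed, and $\Delta$ equals $S_{B'}$ plus a constant of absolute value at most $4$. By Lemma 4(b), we can place $\Delta$ in any open subinterval of $[0,1]$ of length $\delta_g$, while keeping $F_h>2$ for all $h\in\Gamma$. For the completions of both $a$ and $a'$, the value $F_g$ is then the least of the four and lies in $[0.09,0.81]$. So (5) applies to both. Replacing $a$ by $a'$ subtracts $d$ from $\Delta$, and subtracts $d-d_g$ from $\Delta-F_g$.

- If $d>\delta_g$, place $\Delta$ in $(0,\delta_g)$. The completion of $a$ is a PI-explanation. That of $a'$ has $\Delta<0$ and is not.
- If $d-d_g>\delta_g$, place $\Delta$ in $(F_g,F_g+\delta_g)$. The completion of $a$ is not a PI-explanation. That of $a'$ has $-0.03<\Delta-F_g<0$ and $F_g\ge0.09$, so it is one.

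Both cases are impossible, because $a$ and $a'$ reach the same node. Exchanging $a$ and $a'$ completes the proof of (7).

**Proof of (6).** For a pivot $g$, (7) gives $|d_g|\le2\delta_g\le2^{-|A\cap G_g|-3q}$. By Lemma 4(a), the members of $\mathcal A$ have at most $2^q$ distinct restrictions to each pivot.

If some group $h$ is not a pivot, then an inactive pivot exists, and (7) gives $|d|\le2^{-t-s}$. For two members of $\mathcal A$ that agree on the three pivots, $d=d_h$. Lemma 4(a) then leaves at most $2^q$ restrictions to group $h$ for each choice of the other three. This proves (6). ∎

### Proof of Proposition 2

As in the proof of Theorem 3, we may assume that $f$ is monotone and consider its minimal positive instances. The subfunctions $f_a$ at a given level differ only in the threshold applied to one linear form, so they form a chain under implication.

An instance $a\cup z$ is minimal positive iff $z$ is minimal positive for $f_a$ and $f_{a\setminus\{i\}}(z)=0$ for every $i\in a$. It suffices to check the last condition for the largest of the functions $f_{a\setminus\{i\}}$. The subfunction of the explanation family is therefore determined by $f_a$ and at most one further member of the chain. There are $O(w^2)$ possibilities. ∎

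## References

- S. Bova, F. Capelli, S. Mengel and F. Slivovsky (2014). A strongly exponential separation of DNNFs from CNF formulas. arXiv:1411.1995.
- S. Bova, F. Capelli, S. Mengel and F. Slivovsky (2016). Knowledge compilation meets communication complexity. *IJCAI*.
- H. Chan and A. Darwiche (2003). Reasoning about Bayesian network classifiers. *UAI*.
- A. Darwiche (2001). Decomposable negation normal form. *Journal of the ACM* 48(4).
- A. Darwiche and A. Hirth (2020). On the reasons behind decisions. *ECAI*.
- A. de Colnet and P. Marquis (2022). On the complexity of enumerating prime implicants from decision-DNNF circuits. *IJCAI*. arXiv:2301.13328.
- P. Erdős and H. Heilbronn (1964). On the addition of residue classes mod $p$. *Acta Arithmetica* 9.
- S. B. Gashkov and I. S. Sergeev (2012). A method for deriving lower bounds for the complexity of monotone arithmetic circuits computing real polynomials. *Sbornik: Mathematics* 203(10).
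- K. Hayase and H. Imai (1998). OBDDs of a monotone function and its prime implicants. *Theory of Computing Systems* 31(5).
- S. Hoory, N. Linial and A. Wigderson (2006). Expander graphs and their applications. *Bulletin of the AMS* 43(4).
- G. S. Lueker (1998). Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures & Algorithms* 12(1).
- J. Marques-Silva, T. Gerspacher, M. Cooper, A. Ignatiev and N. Narodytska (2020). Explaining naive Bayes and other linear classifiers with polynomial time and delay. *NeurIPS*.
- K. Nakamura, M. Nishino and S. Denzumi (2024). Single family algebra operation on BDDs and ZDDs leads to exponential blow-up. *ISAAC*. arXiv:2403.05074.
- D. A. Raikov (1939). On the addition of point-sets in the sense of Schnirelmann. *Matematicheskii Sbornik* 5(47).
- P. Savický and S. Žák (2000). A read-once lower bound and a $(1,+k)$-hierarchy for branching programs. *Theoretical Computer Science* 238.
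- A. Shih, A. Choi and A. Darwiche (2018). A symbolic approach to explaining Bayesian network classifiers. *IJCAI*. arXiv:1805.03364.
- I. Wegener (2000). *Branching Programs and Binary Decision Diagrams*. SIAM.
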